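# A Short Proof of Reliability and Privacy for Secure Aggregation on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a server add up the local models of its clients without seeing them. Choi, Sohn, Han and Moon reduced its cost by running it on a sparse graph. They characterized the graphs on which their scheme is reliable and private, and showed that Erdős–Rényi graphs qualify. In this paper we obtain the whole characterization from one short lemma. The idea is to read the one-time pad backwards: the models hide the masks, so each partial sum of models is either computable from the transcript or independent of it. The random graph guarantees then need only Markov's inequality and the union bound. The proof also shows that, with the prescribed secret-sharing threshold, privacy holds asymptotically almost surely for every connection probability.

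## 1 Introduction

In federated learning, clients keep their data and send only local models to a server. Since these models can betray the data, Bonawitz et al. (2017) hide them under masks shared by pairs of clients. The communication-computation efficient secure aggregation (CCESA) scheme of Choi et al. (2020) uses only the pairs that are adjacent in an *assignment graph*.

The main result of Choi et al. is a necessary and sufficient condition on this graph for reliability and privacy under client dropouts (their Theorems 1 and 2). They apply it to Erdős–Rényi graphs (their Theorems 3–6). Their proof treats reliability, privacy on connected graphs and privacy on disconnected graphs separately, and the application invokes the connectivity threshold of random graphs.

**Contributions.** We prove both directions of both conditions with a single lemma, whose proof uses no paths, spanning trees, ranks or entropy calculations. We then derive the random graph results without quoting any theorem on random graphs. Theorems 1–6 below are numbered as in Choi et al., and we spell out the conventions that their statements leave implicit. Our Theorem 4 is stronger than the original, since it needs no lower bound on the connection probability. Table 1 compares the arguments.

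**Related work.** That pairwise masks on a connected graph reveal only the total goes back to Chaum (1988); see also Kreitz et al. (2010) and Gupta et al. (2018). The proofs of Chaum and of Gupta et al. use the rank of the incidence matrix. Sabater et al. (2020) handle Gaussian masks by spreading a change of input along a spanning tree. Our supplementary Proposition 1 is a finite-group version of that known argument. Zhao and Sun (2022) characterize feasibility for keys shared along a hypergraph, and Bell et al. (2020) give a cryptographic analysis of secure aggregation on graphs of logarithmic degree.

Our tools are classical. That a uniform message conceals the key is Shannon's (1949) observation on strongly ideal ciphers. The tail estimates use the method of Chernoff (1952), and the union bound over cuts is standard. The simplification comes from applying Shannon's observation to all masks at once, and from using the sharing threshold in place of the connectivity threshold. The proofs of Theorems 5 and 6 are in substance those of Choi et al.

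| | This paper | Choi et al. | Chaum; Gupta et al. |
|---|---|---|---|
| Privacy argument | Models hide the masks | Cases by component | Rank of incidence matrix |
| Observation analyzed | Whole view | One masked sum at a time | Whole view |
| Dropouts and share thresholds | Yes | Yes | No |
| Random graph tools | Markov, union bound | Hoeffding, union bound, connectivity threshold | – |

*Table 1: Ingredients of the proofs.*

## 2 Background

**The CCESA protocol.** Client $i\in[n]$ holds a model $\theta_i$ in a finite abelian group $A$ with $|A|\ge2$, for example a space of vectors over a finite field. Let $G$ be a graph on $[n]$ with neighborhoods $Adj(i)$. The protocol has four steps, numbered 0 to 3, and $V_{k+1}$ is the set of clients that complete Step $k$. Thus $[n]=V_0\supseteq\dots\supseteq V_4$. Write $G_k$ for the subgraph induced on $V_k$, and $\mathbf G=(G_0,\dots,G_4)$.

In Steps 0 and 1, neighbors exchange public keys. Client $i$ also secret-shares a seed and its secret key among $Adj(i)\cup\{i\}$, with threshold $t_i$. The seed generates a self mask $r_i$. Each edge $\{i,j\}$ of $G_2$ carries one mask $r_{ij}=-r_{ji}$, which can be generated from the secret key of either endpoint. In Step 2, client $i\in V_3$ sends

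$$\tilde\theta_i=\theta_i+r_i+\sum_{j\in Adj(i)\cap V_2}r_{ij}.\tag{1}$$

In Step 3, the clients in $V_4$ hand over their shares of the seeds of $V_3$ and of the secret keys of $V_2\setminus V_3$. The requested secret of node $i$ is recovered exactly when

$$|(Adj(i)\cup\{i\})\cap V_4|\ge t_i .$$

A node satisfying this inequality is called *informative*. So, for $i\in V_3$:

- $r_i$ is *revealed* if and only if $i$ is informative;
- $r_{ij}$ is *revealed* if and only if $j\notin V_3$ and $j$ is informative.

The other masks in (1) are *hidden*.

**Cryptographic primitives.** The privacy claim of Choi et al. is information-theoretic, and their analysis treats the primitives as ideal. We do the same. The masks, one per node and one per edge, are uniform on $A$ and independent of each other and of the models. Public keys, ciphertexts and sets of shares below the threshold convey nothing, and a recovered secret conveys only the masks it generates. For a given public $\mathbf G$, the view of the server, and of an eavesdropper on all its links, is therefore

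$$E=\big(\tilde\theta,\ \text{the revealed masks}\big),\qquad \tilde\theta=(\tilde\theta_i)_{i\in V_3}.$$

## 3 Suggested approach

We ask one question of each set $T\subseteq V_3$: what does $E$ say about $\theta_T=\sum_{i\in T}\theta_i$? Sum (1) over $T$. The masks of edges inside $T$ cancel, leaving

$$\theta_T=\sum_{i\in T}\tilde\theta_i-\sum_{i\in T}r_i-\sum_{i\in T}\ \sum_{j\in Adj(i)\cap(V_2\setminus T)}r_{ij}.\tag{2}$$

No mask occurs twice in (2). Call $T$ *exposed* if all the masks that occur are revealed. Let $T^+$ consist of $T$ and its neighbors in $V_2$. The two rules of Section 2 say that

$$T\text{ is exposed}\iff\text{no edge of }G_3\text{ leaves }T,\text{ and all nodes of }T^+\text{ are informative}.\tag{3}$$

It remains to show that an eavesdropper who cannot evaluate (2) learns nothing about $\theta_T$ by combining the messages in some other way.

## 4 Theoretical analysis

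### 4.1 Performance metrics

**Definition 1.** The system is *reliable* if $\theta_{V_3}$ can be computed from $E$, whatever the values of the models and masks.

**Definition 2.** The system is *private* if $I(\theta_T;E)=0$ for every $T$ with $\varnothing\ne T\subsetneq V_3$.

Definition 2 requires a distribution for $\theta=(\theta_i)_{i\in V_3}$, which Choi et al. do not specify. Their characterization cannot hold for all distributions. If the models are constant, every system is private. If some $\theta_T$ in Definition 2 is dependent on the total, no reliable system is private.

We use the standard convention that the models are independent and uniform on $A$, as in Zhao and Sun (2022). Proposition 1 covers all other distributions.

### 4.2 Results for a general assignment graph

**Lemma 1.** *Let $T\subseteq V_3$. If $T$ is exposed, then $\theta_T$ can be computed from $E$. Otherwise $\theta_T$ is uniform on $A$ and independent of $E$.*

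*Proof.* The first claim is (2). For the second, fix the values of all masks. By (1), $\tilde\theta$ is then a translate of the uniform vector $\theta$, and so is uniform. Thus $\tilde\theta$ is independent of the family of all masks. It follows that, given $E$, the hidden masks are still independent and uniform. If one of them occurs in (2), then $\theta_T$ is uniform given $E$. ∎

**Theorem 1.** *Reliability holds if and only if every node of $V_3^+$ is informative.*

*Proof.* Apply Lemma 1 and (3) to $T=V_3$. ∎

Following Choi et al., write $\mathbf G\in\mathcal G_C$ if $G_3$ is connected (or empty). Write $\mathbf G\in\mathcal G_{NI}$ if $G_3$ is disconnected and $C^+$ contains a non-informative node for every component $C$ of $G_3$.

**Theorem 2.** *Privacy holds if and only if $\mathbf G\in\mathcal G_C\cup\mathcal G_{NI}$.*

*Proof.* A nonempty sum $\theta_T$ is not constant. So by Lemma 1, privacy fails exactly when some nonempty $T\subsetneq V_3$ is exposed. By (3), an exposed set is a union of components of $G_3$, each of which is itself exposed. Hence privacy fails exactly when some component $C\ne V_3$ has all nodes of $C^+$ informative. This is the negation of $\mathbf G\in\mathcal G_C\cup\mathcal G_{NI}$. ∎

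This completes the proof of the characterization. The following supplement is proved in Appendix A.1 and is not used elsewhere.

**Proposition 1.** *Let $\theta$ have any distribution, and let $S$ be the list of the sums $\theta_C$ over the exposed components $C$ of $G_3$. Then $S$ can be computed from $E$, and $I(\theta;E\mid S)=0$.*

**Remark 1.** If $\mathbf G\in\mathcal G_C\cup\mathcal G_{NI}$, then $S$ is empty or is the total, so $I(\theta_T;E)\le I(\theta_T;\theta_{V_3})$. Otherwise $S$ contains a proper partial sum. Thus Theorem 2 holds verbatim whenever the sums in Definition 2 are non-constant and independent of the total. This excludes only the two obstructions of the kind noted in Section 4.1.

### 4.3 Results for an Erdős–Rényi assignment graph

In CCESA$(n,p)$, each edge of $G$ is present independently with probability $p$, and all thresholds equal $t$. At each step, each remaining client drops out with a fixed probability $q<1$, independently of everything else. Let $P_e^{(r)}$ and $P_e^{(p)}$ be the probabilities that reliability and privacy fail. Put

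$$N=n-1,\qquad s=\sqrt{N\log N},\qquad \rho=(1-q)^4 .$$

#### 4.3.1 For asymptotically large $n$

Here $t$ follows the design rule that Choi et al. use throughout:

$$t=\lceil (Np+s+1)/2\rceil .\tag{4}$$

The constants implied by $\Omega$ depend only on $q$.

**Theorem 3.** *If $\rho>1/2$ and $p>\dfrac{3s-1}{N(2\rho-1)}$, then $P_e^{(r)}\le e^{-\Omega(s)}$.*

The condition $\rho>1/2$ is implicit in the original, whose proof divides an inequality by $2\rho-1$.

**Theorem 4.** *For every $p=p(n)\in[0,1]$, we have $P_e^{(p)}\le e^{-\Omega(s)}$.*

The proofs are in Appendices A.2 and A.3. The reason for Theorem 4 is that a leak needs both an informative node and a disconnected $G_3$. For small $p$ the first is unlikely, and for all larger $p$ a crude estimate makes the second unlikely.

**Remark 2.** Choi et al. state Theorem 4 for $p>(\log\ell)/\ell$, where $\ell=\lceil n(1-q)^3-\sqrt{n\log n}\rceil$. They define $p^\star$ as the larger of this bound and the one in Theorem 3. Theorems 3 and 4 give their conclusion that CCESA$(n,p)$ is asymptotically almost surely (a.a.s.) reliable and private for $p>p^\star$.

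#### 4.3.2 For finite $n$

Now let $n\ge2$ and $t\ge1$ be arbitrary. Let $D(a\|\pi)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $a$ and $\pi$. Both bounds below are proved in Appendix A.4.

**Theorem 5.** *If $(t-1)/N\le p\rho$, then $P_e^{(r)}\le n\,e^{-N D(\frac{t-1}{N}\|p\rho)}$.*

The original omits the hypothesis, but the bound needs it. For $q=0$, $t=n$ and $p\to0$, the left side tends to 1 and the right side to 0.

**Theorem 6.** *For all $n,p,q,t$,*

$$P_e^{(p)}\le\sum_{m=0}^n\binom nm(1-q)^{3m}\big(1-(1-q)^3\big)^{n-m}\sum_{k=1}^{\lfloor m/2\rfloor}\binom mk(1-p)^{k(m-k)} .$$

## 5 Conclusion

Uniform models act as a one-time pad for the masks. A partial sum is therefore known when all of its uncancelled masks are revealed, and perfectly hidden otherwise. Reliability says that $V_3$ is exposed, and privacy says that no nonempty proper subset is. On Erdős–Rényi graphs with the threshold (4), only reliability constrains the connection probability asymptotically.

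## A Proofs

### A.1 Proof of Proposition 1

Equation (2) computes $S$ from $E$. Let $L(x)$ be the distribution of $E$ when the models equal $x\in A^{V_3}$. Adding a constant $a$ to a hidden mask does not change the joint distribution of the masks. By (1), $L(x)$ is therefore unchanged by two moves:

1. transferring $a$ from $x_j$ to $x_i$, when $\{i,j\}$ is an edge of $G_3$;
2. adding $a$ to $x_i$ alone, when $r_i$ or some $r_{ij}$ with $j\notin V_3$ is hidden.

Use the first move to collect the sum of each component at one fixed node. In a component that is not exposed, this node can be chosen to admit the second move, which erases the sum. So $L(x)$ depends only on the sums over exposed components. ∎

### A.2 Proof of Theorem 3

Let $X$ be binomial with parameters $M,\pi$, and let $z>0$. Markov's inequality gives

$$P(z^X\ge z^k)\le z^{-k}(1-\pi+\pi z)^M\le z^{-k}e^{(z-1)M\pi}.\tag{5}$$

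This bounds $P(X\le k)$ when $z<1$, and $P(X\ge k)$ when $z>1$.

The variable $X_i=|Adj(i)\cap V_4|$ is binomial with parameters $N,p\rho$ and mean $\mu=Np\rho$. A non-informative node has $X_i\le t-1$, so Theorem 1 gives

$$P_e^{(r)}\le n\,P(X_1\le t-1).\tag{6}$$

Put $\gamma=(1+\rho)/(3\rho)<1$. By hypothesis $3s-1<Np(2\rho-1)\le\mu$. Hence by (4),

$$t-1<\frac{Np+s+1}{2}<\frac{Np(1+\rho)+2}{3}<\gamma\mu+1 .$$

Taking $z=\gamma$ and $k=\gamma\mu+1$ in (5) yields

$$P_e^{(r)}\le n\gamma^{-1}e^{-(1-\gamma+\gamma\log\gamma)\mu}.$$

This is $e^{-\Omega(s)}$, since $1-\gamma+\gamma\log\gamma>0$, $\mu>3s-1$ and $\log n=o(s)$. ∎

### A.3 Proof of Theorem 4

By Theorem 2, privacy can fail only if some node is informative and $G_3$ is disconnected.

Suppose $Np\le s/4$. An informative node has $X_i\ge t-1$, and $t\ge s/2$. By (5) with $z=2$,

$$P_e^{(p)}\le n\,2^{1-t}e^{s/4}\le 2n\,(e/4)^{s/4}=e^{-\Omega(s)} .$$

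Suppose $Np>s/4$. A disconnected graph has a nonempty set of at most half its nodes that no edge leaves. Therefore

$$P\big(G_3\text{ is disconnected}\ \big|\ |V_3|=m\big)\le\sum_{k=1}^{\lfloor m/2\rfloor}\binom mk(1-p)^{k(m-k)} .\tag{7}$$

The size $|V_3|$ is binomial with mean $\nu=n(1-q)^3$. By (5) with $z=1/2$, we have $P(|V_3|\le\nu/2)\le(2/e)^{\nu/2}$. For $m>\nu/2$, the $k$-th term of (7) is at most $(ne^{-p\nu/4})^k$. Since $p\nu\ge(1-q)^3s/4$,

$$P_e^{(p)}\le(2/e)^{\nu/2}+\sum_{k\ge1}\big(ne^{-p\nu/4}\big)^k\le e^{-\Omega(s)} .\qquad∎$$

### A.4 Proofs of Theorems 5 and 6

Neither (6) nor (7) uses the rule (4).

For Theorem 5, put $a=(t-1)/N$ and $\pi=p\rho$. If $0<a<\pi<1$, take $z=\frac{a(1-\pi)}{\pi(1-a)}<1$ in the first inequality of (5). This gives

$$P(X_1\le aN)\le\Big[\Big(\frac\pi a\Big)^{a}\Big(\frac{1-\pi}{1-a}\Big)^{1-a}\Big]^N=e^{-ND(a\|\pi)}.$$

The same bound is immediate when $a=0$, $a=\pi$ or $\pi=1$. Now apply (6).

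For Theorem 6, recall that privacy holds when $G_3$ is connected, and average (7) over the binomial distribution of $|V_3|$. ∎

## B Other choices of the parameter $t$

The argument that Choi et al. give for their Theorem 4 assumes $p>(1+\epsilon)(\log\ell)/\ell$, and with this margin it works for every $t$. That version also follows directly from (7).

**Proposition 2.** *If $p\ell-\log\ell\to\infty$, then CCESA$(n,p)$ is a.a.s. private for any choice of thresholds.*

*Proof.* By Chebyshev's inequality, $m=|V_3|\ge\ell$ a.a.s. For large $n$ we have $p\ge1/\ell$, so $c:=pm-\log m\ge p\ell-\log\ell\to\infty$ for all such $m$. Let $1\le k\le m/2$. Then $m^{k/m}=k^{k/m}(m/k)^{k/m}\le ek$, so

$$\binom mk(1-p)^{k(m-k)}\le\Big(\frac{em}{k}\,m^{-1+k/m}\,e^{-c/2}\Big)^k\le\big(e^{2-c/2}\big)^k .$$

Hence (7) tends to 0 uniformly in $m\ge\ell$, and Theorem 2 applies. ∎

**Remark 3.** Without the rule (4), some margin above $(\log\ell)/\ell$ is necessary. For $t=1$ and $q=0$, privacy is equivalent to connectivity of $G$. The choice $p=(\log\ell)/\ell+n^{-2}$ has $np-\log n\to0$, and for such $p$ the probability of connectivity tends to $1/e$ (Erdős and Rényi, 1959).
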